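# Isometries of the Kantorovich distance on a complete separable metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kantorovich (or Wasserstein) distance of order $p$ turns the probability simplex of a metric space into a new metric space. For every $1\le p<\infty$, we determine all surjective isometries between the simplices of two complete separable metric spaces. Neither compactness nor the existence of geodesics is assumed. Up to an isometry of the sample spaces, only three known kinds occur: rotations of a Hilbert factor of the cost $d^p$ about the mean, Kloeckner's isometries for the quadratic cost on the line, and the exchange of distribution and quantile functions on an interval. For $p=1$ we also prove a Mazur–Ulam theorem: every isometry of the simplex onto a convex subset of a normed space is affine, unless the sample space is an interval of the real line.

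## 1 Introduction

Information Geometry treats the probability simplex as an affine space, and Optimal Transport treats it as a metric space. Montrucchio and Pistone (2019) point out that the two structures fit together for the Kantorovich distance of order 1, since mixtures are geodesics. They also point out that these geodesics are not unique. On the line, one can go from $\delta_1$ to $\delta_3$ either by mixing or by passing through $\delta_2$.

Thus the distance does not single out the mixtures, or even the vertices of the simplex, in any evident way. We ask how much of the affine structure and of the sample space it determines.

All sample spaces are nonempty, complete and separable. Isometries are always surjective.

**Definition 1.** For $1\le p<\infty$, let $\Delta_p(X)$ be the set of Borel probability measures on $(X,d)$ with finite $p$-th moment. Let $\mathcal P(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. The Kantorovich distance of order $p$ is
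$$W_p(\mu,\nu)=\Big(\min_{\gamma\in\mathcal P(\mu,\nu)}\int d^p\,d\gamma\Big)^{1/p}.$$

An isometry $\psi:X\to Y$ induces an isometry $\psi_\#:\Delta_p(X)\to\Delta_p(Y)$. Three other constructions are known.

**Example 1 (Rotations).** Say that a real Hilbert space $H$ is a *factor* of $X$ if $X=H\times X'$ and
$$d\big((h,x),(h',x')\big)^p=|h-h'|^2+d'(x,x')^p.$$
Let $R$ be an orthogonal transformation of $H$, and let $m_\mu$ be the mean of the $H$-marginal of $\mu$. Define $\Psi_R\mu$ as the image of $\mu$ under
$$(h,x)\mapsto\big(m_\mu+R(h-m_\mu),\,x\big).$$
The cost of a coupling is $|m_\mu-m_\nu|^2$ plus its cost after centring. Hence $\Psi_R$ is an isometry, and it fixes every delta. See Kloeckner (2010) and Che et al. (2024).

**Example 2 (The line).** If $X=\mathbb R$ and $d(x,y)^p=|x-y|^2$, then $W_p^p$ is the usual quadratic transport cost. By Theorem 1.1 of Kloeckner (2010), the isometry group is generated by the push-forwards, by $\Psi_{-1}$, and by a one-parameter "exotic" flow. On two-point measures, this flow keeps the mean and the variance and multiplies the odds of the right atom by a constant.

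**Example 3 (The flip).** If $X=[0,1]$ and $d(x,y)^p=L|x-y|$, then $W_p^p$ is $L$ times the area between the two distribution functions. Exchanging each distribution function with its inverse is therefore an isometry. It sends $\delta_t$ to $t\delta_0+(1-t)\delta_1$. See Gehér, Titkos and Virosztek (2020, 2022).

Our main result is that there are no others.

**Theorem 1.** *Let $1\le p<\infty$, let $X,Y$ be complete separable metric spaces, and let $\Phi:\Delta_p(X)\to\Delta_p(Y)$ be a surjective isometry. Then $X$ and $Y$ are isometric, and one of the following holds.*

i) *$\Phi=\psi_\#\circ\Psi_R$, where $\psi:X\to Y$ is an isometry and $R$ is an orthogonal transformation of a factor $H$ of $X$, possibly $H=\{0\}$.*

ii) *Both spaces are isometric to the line of Example 2, and $\Phi$ belongs to Kloeckner's group.*

iii) *Both spaces can be identified isometrically with an interval of Example 3 in such a way that $\Phi$ is the flip.*

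A nonzero factor forces $X$ to be unbounded, and the triangle inequality then forces $p\ge2$. This gives the following consequence.

**Corollary 1.** *Every isometry of $\Delta_p(X)$ is a push-forward if, and only if, $X$ has no nonzero factor and is not an interval of Example 3. If $p<2$, or if $X$ is bounded, these intervals are the only exceptions.*

For $p=1$, the target need not be a simplex.

**Theorem 2.** *Let $X$ be a complete separable metric space. Every isometry of $\Delta_1(X)$ onto a convex subset of a real normed space is affine if, and only if, $X$ is not isometric to a nondegenerate closed interval of $\mathbb R$, bounded or not.*

### 1.1 Content of the paper

The study of these isometries began with Kloeckner (2010). He asked which spaces other than Euclidean ones have nontrivial isometries, and whether an isometry can fail to preserve the deltas. Answers were then obtained for particular classes:

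- negatively curved spaces (Bertrand and Kloeckner 2016);
- the line, Hilbert spaces and, for $p=1$, spaces with a strict triangle inequality (Gehér, Titkos and Virosztek 2020, 2022);
- graph metrics (Kiss and Titkos 2022);
- Riemannian manifolds (Santos-Rodríguez 2022; Lenze 2026);
- generic spaces (Balogh et al. 2026b), a paper which also records as open whether $\Delta_p(X)$ determines $X$.

The closest results concern geodesic spaces and $p>1$. Alattar, Che and Lenze (2026) reduce rigidity to the preservation of two-point measures, excluding Euclidean factors when $p=2$. The preprint arXiv:2612.35447 proves that deltas and two-point measures are preserved, and that a geodesic sample space is determined. We follow the same order of steps: deltas, two-point measures, Hilbert factor. Our arguments use no geodesics, and they include $p=1$.

Theorem 1 is incompatible with the first result announced in arXiv:2502.09364, according to which every complete separable space embeds in one whose simplex has mass-splitting isometries. We have not examined that construction. It is not among the known examples listed later by Balogh et al. (2026a).

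Our method is to regard an isometry as a second affine structure on the same metric space. The transport cost is convex for both structures, and we study the equality cases of the resulting inequalities.

Section 2 develops the tool for this, starting from the closed form of the distance to a two-point measure. Section 3 shows that deltas are preserved, except by the flip. Section 4 shows that two-point measures are then preserved too, and Section 5 completes the proof of Theorem 1. Section 6 proves Theorem 2 independently.

### 1.2 Measures and couplings

Put $c=d^p$ and $C=W_p^p$. We write $x$ for $\delta_x$, so that $(1-t)a+tb$ is a probability measure. A difference $b-a$, possibly zero, is called a *dipole*. A *two-point measure* has exactly two points in its support.

We use the following facts from Villani (2009, Theorems 4.1, 4.8, 5.10, 6.9 and 6.18).

- Optimal couplings exist, and their supports are $c$-cyclically monotone.
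- Convergence for $W_p$ is weak convergence together with uniform integrability of the $p$-th moments.
- Finitely supported measures are dense in $\Delta_p(X)$.
- The cost is jointly convex:
$$C\Big(\int\mu_\omega\,dP,\int\nu_\omega\,dP\Big)\le\int C(\mu_\omega,\nu_\omega)\,dP.\tag{1}$$

## 2 The covariance of two measures

Define
$$B(\mu,\nu)=\iint c\,d\mu\,d\nu,\qquad D(\mu,\nu)=B(\mu,\nu)-C(\mu,\nu).$$
For the quadratic cost on the line, $D$ is twice the largest covariance of a coupling. In general, $D$ is continuous, symmetric and nonnegative. By (1), it is concave in each variable. It vanishes when one argument is a delta, and $D(\mu,\mu)=0$ only when $\mu$ is a delta.

For zero-mass measures put $\langle\xi,\xi'\rangle=-B(\xi,\xi')$. This symmetric form may be indefinite. With $g_{ab}=c(a,\cdot)-c(b,\cdot)$, we have
$$\langle b-a,\xi\rangle=\int g_{ab}\,d\xi,\qquad\langle b-a,b-a\rangle=2c(a,b).$$
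In particular, a nonzero dipole is never orthogonal to itself. The function $g_{ab}(x)$ is $O(1+d(a,x)^{p-1})$.

### 2.1 A closed form

A *$(g,t)$-splitting* of $\mu$ is a decomposition $\mu=\mu^-+\mu^+$ into nonnegative measures such that $\mu^+$ has mass $t$ and
$$g(x)\le g(x')\qquad\text{for }x\in\operatorname{supp}\mu^-,\ x'\in\operatorname{supp}\mu^+.$$
Let $Q^{ab}_\mu$ be the nonincreasing rearrangement on $(0,1)$ of $g_{ab}-\int g_{ab}\,d\mu$ under $\mu$.

**Proposition 1.** *For every $(g_{ab},t)$-splitting of $\mu$,*
$$D\big((1-t)a+tb,\mu\big)=\int g_{ab}\,d\mu^+-t\int g_{ab}\,d\mu=\int_0^tQ^{ab}_\mu(r)\,dr.\tag{2}$$

*Proof.* A coupling is specified by the part $\mu'\le\mu$, of mass $t$, that is sent to $b$. Its cost is $\int c(a,\cdot)\,d\mu-\int g_{ab}\,d\mu'$, which is least when $\mu'=\mu^+$. The product coupling corresponds to $\mu'=t\mu$. ∎

In particular, if $\xi=b-a$ and $\xi'=b'-a'$ satisfy $\langle\xi,\xi'\rangle\ge0$, then
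$$D\big((1-t)a+tb,(1-r)a'+rb'\big)=\langle\xi,\xi'\rangle\min\{t(1-r),(1-t)r\}.\tag{3}$$
Letting $t\downarrow0$ in (2) gives the increasing limit
$$M_\mu(a,b):=\sup_{\operatorname{supp}\mu}g_{ab}-\int g_{ab}\,d\mu=\lim_{t\downarrow0}\frac1tD\big((1-t)a+tb,\mu\big).\tag{4}$$
Thus $M$ is nonnegative and jointly lower semicontinuous. For $\mu=(1-r)a'+rb'$ with $0<r<1$,
$$M_\mu(a,b)=\max\{(1-r)\langle\xi,\xi'\rangle,\,-r\langle\xi,\xi'\rangle\}.\tag{5}$$

**Lemma 1.**

i) *If $g_{ab}$ takes at most two values on a set $S$ for all $a,b\in S$, then $S$ has at most two points.*

ii) *If $\mu$ is finitely supported and every $g_{ab}$ has the same law under $\mu$ and $\nu$, then $\mu=\nu$.*

*Proof.* i) Three distinct points of $S$ give three dipoles with sum zero. By hypothesis, each is orthogonal to one of the other two. Then some dipole is orthogonal to both of the others, hence to itself. This is impossible.

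ii) Put $S_0=\operatorname{supp}\mu$ and $S=S_0\cup\operatorname{supp}\nu$. Then $g_{ab}(S)=g_{ab}(S_0)$ for all $a,b$.

Suppose that $a,b\in S$ are not separated by any $g_{xx'}$ with $x,x'\in S_0$. By symmetry of the form, $g_{ab}$ is constant on $S_0$, hence on $S$, and so $a=b$. These finitely many functions have finite range on $S$, so $S$ is finite.

If $\mu\ne\nu$, choose $a,b$ at maximal distance in the set where their masses differ. On that set, $g_{ab}$ takes the value $c(a,b)$ only at $b$. The two laws of $g_{ab}$ therefore differ. ∎

### 2.2 Inward moves

The next lemma describes an equality case that we shall meet twice.

**Lemma 2.** *Let $\alpha=(1-s)e+se'$ be a two-point measure and put $g=g_{ee'}$. Let $P$ be a probability on $\Delta_p(X)$ such that*
$$\int D(\sigma,\beta)\,P(d\beta)\le D(\sigma,\alpha)\qquad\text{for all }\sigma\in\Delta_p(X),\tag{6}$$
*with equality at $\sigma=\tau$. Take a $(g,s)$-splitting of $\tau$ and a measure $0\le\pi\le\tau^+\otimes\tau^+$ carried by $\{(w,w'):g(w)\le g(w')\}$. Let $\eta$ be the first marginal of $\pi$ minus the second. Then:*

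i) *The function $h\mapsto C(\tau+h\eta,\alpha)$ is affine on $[-1,1]$. For every $\beta\in\operatorname{supp}P$, the function $h\mapsto C(\tau+h\eta,\beta)$ is affine on $[0,1]$.*

ii) *If $\tau\in\operatorname{supp}P$, then $C(\tau+h\eta,\tau)=h\int c\,d\pi$ for $0\le h\le1$.*

*Proof.* For $|h|\le1$, the measures $\tau^-$ and $\tau^++h\eta$ form a splitting of $\tau+h\eta$. By (2) and (5),
$$D(\tau+h\eta,\alpha)=D(\tau,\alpha)-h\int M_\alpha(w,w')\,d\pi.$$
This proves the first claim.

Now let $0\le h\le1$ and let $\beta$ be arbitrary. In an optimal coupling of $\tau$ and $\beta$, relocate mass from $w'$ to $w$ according to $h\pi$. For mass coupled to $y$, the cost changes by $g_{ww'}(y)$, which is at most $M_\beta(w,w')+\int g_{ww'}\,d\beta$. Therefore
$$D(\tau+h\eta,\beta)\ge D(\tau,\beta)-h\int M_\beta(w,w')\,d\pi.\tag{7}$$

By (4) and (6), we have $\int M_\beta\,dP\le M_\alpha$. Integrating (7) with respect to $P$ gives
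$$D(\tau+h\eta,\alpha)\ge\int D(\tau+h\eta,\beta)\,dP\ge D(\tau,\alpha)-h\int M_\alpha\,d\pi.$$
The two ends are equal. Hence, for $P$-almost every $\beta$, (7) is an equality for all rational $h$, and then for all $h\in[0,1]$. Continuity in $\beta$ gives i).

For ii), let $\beta\to\tau$ along such equality cases. Lower semicontinuity and Fatou's lemma give
$$D(\tau+h\eta,\tau)\le D(\tau,\tau)-h\int M_\tau\,d\pi.$$
Since $w'\in\operatorname{supp}\tau$, we have $M_\tau(w,w')\ge c(w,w')-\int g_{ww'}\,d\tau$. Substitution gives $C(\tau+h\eta,\tau)\ge h\int c\,d\pi$. The relocation itself attains this cost. ∎

## 3 Delta functions

Use $\Phi$ to identify $\Delta_p(X)$ and $\Delta_p(Y)$ with one space $Z$, carrying the cost $C$. An element $z\in Z$ is represented by a measure $\mu_z$ on $X$ and by a measure $\nu_z=\Phi\mu_z$ on $Y$. Through their deltas, $X$ and $Y$ are closed subsets of $Z$.

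There are now two ways of forming mixtures. Let $[z,z']^X_t$ be the element represented on $X$ by $(1-t)\mu_z+t\mu_{z'}$, and define $[z,z']^Y_t$ likewise. We speak accordingly of $X$-convex or $Y$-convex functions, allowing integral mixtures. The cost $C$ is jointly convex in both senses. The function $C(x,\cdot)$ is $X$-affine for $x\in X$, and $C(y,\cdot)$ is $Y$-affine for $y\in Y$.

This section proves the following dichotomy.

**Theorem 3.** *Either $X=Y$ as subsets of $Z$, or case iii) of Theorem 1 holds.*

### 3.1 Common vertices

Fix $x\in X$ and put $\kappa=\nu_x$. A *direction at $x$* is a measure $\eta=f\kappa$, where $f$ is bounded and $\int f\,d\kappa=0$. Define
$$q_\eta(z)=\lim_{h\downarrow0}\frac{C(\kappa+h\eta,\nu_z)-C(\kappa,\nu_z)}h.$$
By convexity, this limit exists and is sublinear in $\eta$.

**Lemma 3.** *For every $z\in Z$, we have $q_\eta(z)=\int q_\eta(u)\,\mu_z(du)$.*

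*Proof.* Assume $|f|\le1$. The difference quotient is continuous and $X$-convex in $z$, because $C(x,\cdot)$ is $X$-affine. It decreases as $h\downarrow0$. It lies between its values at $h=-1$ and $h=1$, which are $O(1+C(x,z))$. Thus $q_\eta$ is upper semicontinuous and $X$-convex. This gives the inequality $\le$.

For the converse, let $\gamma$ be an optimal coupling of $\kappa$ and $\nu_z$. For $|h|\le1$, the measure $(1-hf(y))\gamma(dy,dy')$ has first marginal $\kappa-h\eta$. Write its second marginal as $\nu_{z^h}$. Then $z^h\to z$ as $h\to0$.

The function $F(k,h)=C(\kappa+k\eta,\nu_{z^h})$ is convex. The couplings just constructed show that $F(-h,h)+F(h,-h)\le2F(0,0)$. For $h>0$, it follows that
$$2F(0,0)+hq_\eta(z)\le2F(h/2,0)\le F(0,h)+F(h,-h)\le F(0,h)-F(-h,h)+2F(0,0).$$
By convexity in $k$, we obtain
$$-q_{-\eta}(z^h)\ge\frac{F(0,h)-F(-h,h)}h\ge q_\eta(z).$$

Let $m$ be a finite $X$-mixture of elements $z_i$ with weights $t_i$, and let $m_h$ be the same mixture of the $z_i^h$. Since $-q_{-\eta}$ is $X$-concave,
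$$q_\eta(m_h)\ge-q_{-\eta}(m_h)\ge\sum_it_iq_\eta(z_i).$$
Upper semicontinuity gives $q_\eta(m)\ge\sum_it_iq_\eta(z_i)$. For general $z$, apply this to empirical measures of $\mu_z$, and use the strong law of large numbers and upper semicontinuity again. ∎

Put $E=X\cap Y$.

**Proposition 2.** *For $x\in X$ and $y\in Y$, the measures $\nu_x$ and $\mu_y$ are supported in $E$.*

*Proof.* Let $y\in Y$, let $u,u'\in X$, and put $m=[u,u']^Y_{1/2}$. Then
$$C(y,m)=\int\frac{c(x,u)+c(x,u')}2\,\mu_y(dx)\ge\int C(x,m)\,\mu_y(dx)\ge C(y,m).$$
Here we used, in order, $Y$-affinity, $Y$-convexity and $X$-convexity. Hence
$$2C(x,m)=c(x,u)+c(x,u')\qquad\text{for every }x\in\operatorname{supp}\mu_y.$$

Fix such an $x$, put $\kappa=\nu_x$, and take a direction $\eta$ at $x$. Joint $Y$-convexity gives, for small $h$,
$$C(\kappa+h\eta,\nu_u)+C(\kappa-h\eta,\nu_{u'})\ge2C(x,m).$$
Thus $q_\eta(u)+q_{-\eta}(u')\ge0$ for all $u,u'\in X$. By Lemma 3, the same inequality holds for any two elements of $Z$.

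For $w,w'\in Y$, it reads $\int g_{ww'}\,d\eta\ge0$. As $\eta$ is arbitrary, $g_{ww'}$ is constant on $\operatorname{supp}\kappa$. Taking $w,w'$ in this support shows that $w=w'$. Hence $x\in Y$. The other assertion is symmetric. ∎

For $e\in E$, the function $C(e,\cdot)$ is affine in both senses. Consequently, if $\nu_{z'}$ is supported in $E$, then $z\mapsto B(\nu_{z'},\nu_z)$ is $X$-affine. Also $\int C(z',u)\,\mu_z(du)=B(\mu_{z'},\mu_z)$. These two facts give a law of total covariance:
$$D(\nu_{z'},\nu_z)=\int D(\nu_{z'},\nu_u)\,\mu_z(du)+D(\mu_{z'},\mu_z).\tag{8}$$
The last term is nonnegative, and it vanishes if $z'\in X$.

### 3.2 Mixtures of two common vertices

**Lemma 4.** *Let $z=[e,e']^Y_s$, with distinct $e,e'\in E$ and $0<s<1$. Every $u\in\operatorname{supp}\mu_z$ has the form $[v,v']^Y_s$, where $v,v'\in E$ and $\langle e'-e,v'-v\rangle\ge0$.*

*Proof.* By (8), Lemma 2 applies in the space $E$, with $\alpha=\nu_z$ and with $P$ the image of $\mu_z$ under $u'\mapsto\nu_{u'}$. Equality in (6) holds at every $\nu_x$, $x\in X$.

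Put $\tau=\nu_u$, and consider directions at $u$. The nonnegative quantity $\omega_\eta=q_\eta+q_{-\eta}$ vanishes exactly when the two one-sided derivatives agree. Let $\mathcal N$ be the set of directions $\eta=f\tau$ with $|f|\le1$ and $\omega_\eta(z)=0$. By Lemma 3, each $\eta\in\mathcal N$ satisfies $\omega_\eta(u')=0$ for $\mu_z$-almost every $u'$.

The exceptional set can be chosen independently of $\eta$. Indeed, $\omega$ is subadditive, and for $\zeta=f\tau$ with $|f|\le2$,
$$\omega_\zeta(u')\le2\big[C(\tau+\zeta/2,\nu_{u'})+C(\tau-\zeta/2,\nu_{u'})-2C(\tau,\nu_{u'})\big].$$
The right side tends to zero as $f\to0$ in $L^1(\tau)$. So it suffices to treat a countable dense subset of $\mathcal N$.

Choose $u_n\to u$ in $\operatorname{supp}\mu_z$, outside the exceptional set. Put $\tau_n=\nu_{u_n}$ and $g=g_{ee'}$. Take $(g,s)$-splittings of the $\tau_n$. Let $\pi_n$ be the restriction of $\tau_n^+\otimes\tau_n^+$ to $\{g(w)\le g(w')\}$, and define $\eta_n$ as in Lemma 2.

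Along a subsequence, $\tau_n^\pm$, $\pi_n$ and $\eta_n$ converge, with uniformly integrable $p$-th moments. Their limits $\tau^\pm,\pi,\eta$ are admissible in Lemma 2 for $\tau$, and
$$\int c\,d\pi\ge\tfrac12B(\tau^+,\tau^+).$$
By Lemma 2 i), we have $\eta\in\mathcal N$.

Consider the convex function $F_n(h,k)=C(\tau+h\eta,\tau_n+k\eta_n)$. By Lemma 2 i), it is affine on the two segments joining the origin to $(1,0)$ and $(0,1)$. It also has a two-sided derivative in $h$ at the origin. Sublinearity of its directional derivative therefore gives
$$F_n(1,1)+F_n(0,0)\ge F_n(1,0)+F_n(0,1).$$
The left side tends to zero. By Lemma 2 ii), the right side tends to $2\int c\,d\pi$. Hence $\tau^+$ is concentrated at one point. Exchanging $e$ and $e'$ gives the same conclusion for $\tau^-$. ∎

Call a dipole $e'-e$ of $E$ *filled* if $[e,e']^Y_t\in X$ for all $t\in[0,1]$.

**Lemma 5.** *If $X\ne E$, every dipole of $E$ is filled.*

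*Proof.* For $\xi=e'-e$ and $s\in(0,1)\setminus\{1/2\}$, draw $u=[v,v']^Y_s$ according to $\mu_z$, where $z=[e,e']^Y_s$. Write $\xi_s=v'-v$ for the resulting random dipole. For $\xi=0$, put $\xi_s=0$.

*Step 1: the dipoles $\xi_s$ are filled.* Taking $z'=z$ in (8) and using (3), we find that
$$z\in X\quad\Longleftrightarrow\quad\mathbb E\langle\xi,\xi_s\rangle=\langle\xi,\xi\rangle.$$
If $[e,e']^Y_t\in X$ for one $t\in(0,1)$, use this element as $z'$ in (8). This proves the equality on the right for every admissible $s$. Since $X$ is closed, $\xi$ is filled. In particular, every realization of $\xi_s$ is filled.

Some nonzero dipole is filled. To see this, take $x\in X\setminus E$ and distinct $e,e'\in\operatorname{supp}\nu_x$. Then $D(\nu_x,\nu_z)>0$ by (2). By (8), $\xi_s$ is not almost surely zero.

*Step 2: a decomposition of the form.* Let $\xi'=w'-w$ be filled, and use $z'=[w,w']^Y_t$ in (8). As functions of $t$, the expressions in (3) with $r=s$ and with $r=1-s$ are linearly independent. Comparing their coefficients gives
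$$\mathbb E\langle\xi_s,\xi'\rangle=\langle\xi,\xi'\rangle.\tag{9}$$

For arbitrary dipoles $\xi,\xi'$ of $E$, take $\xi_s$ and $\xi'_r$ independent. By (9),
$$\Pi(\xi,\xi'):=\mathbb E\langle\xi_s,\xi'\rangle=\mathbb E\langle\xi_s,\xi'_r\rangle=\mathbb E\langle\xi,\xi'_r\rangle.$$
Thus $\Pi$ is independent of $s$, symmetric, and additive in each dipole. Put $\Pi'=\langle\cdot,\cdot\rangle-\Pi$. By (9), $\Pi'$ vanishes when either argument is filled. By Step 1, $\Pi'(\xi,\xi)=0$ implies that $\xi$ is filled.

Equations (4) and (8) give $\mathbb E\,M_{\nu_u}(w,w')\le M_{\nu_z}(w,w')$ for all $w,w'\in E$. If $\langle\xi,\xi'\rangle\ge0$, then (5) turns this into
$$\Pi(\xi,\xi')\le\langle\xi,\xi'\rangle,\qquad-s\,\Pi(\xi,\xi')\le(1-s)\langle\xi,\xi'\rangle.$$
Let $s\to1$, and also allow a change of sign of $\xi'$. We conclude that both $\Pi(\xi,\xi')$ and $\Pi'(\xi,\xi')$ lie between $0$ and $\langle\xi,\xi'\rangle$. In particular, they are continuous in each of the four endpoints, with growth $O(1+d^{p-1})$.

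*Step 3: $\Pi'$ vanishes.* Evaluate the forms at a quadruple $(x_1,\dots,x_4)$ by using the dipoles $x_2-x_1$ and $x_4-x_3$. We prove the following by induction on $j\le4$:

> If $\Pi'>0$ at a quadruple, then $\Pi\ge0$ after any replacement of its first $j$ entries by points of $E$.

The case $j=0$ follows from Step 2. For the inductive step, fix the replacements $x'_1,\dots,x'_j$. Let $f(x)$ be the value of $\Pi$ when the first $j$ entries are $x'_1,\dots,x'_{j-1},x$. Write $(x'_j-x_j)_s=v'-v$. Since $C(x_j,\cdot)$ is affine in both senses,
$$\mathbb E\big[(1-s)c(x_j,v)+s\,c(x_j,v')\big]=s\,c(x_j,x'_j).$$
As $s\to0$, it follows that $v\to x_j$ in $L^p$ and that $v'$ stays bounded in $L^p$.

With probability tending to one, $\Pi'$ is therefore still positive when $v$ replaces $x_j$ in the original quadruple. Its value is the same with $v'$ in place of $v$, because $v'-v$ is filled. On this event, the inductive hypothesis gives $f(v')\ge0$. By uniform integrability, $\liminf\mathbb Ef(v')\ge0$.

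On the other hand, $f(x')-f(x)=\Pi(x'-x,\zeta)$ for a fixed dipole $\zeta$. Hence
$$\mathbb E[f(v')-f(v)]=\mathbb E\langle v'-v,\zeta\rangle=f(x'_j)-f(x_j).$$
Since $\mathbb Ef(v)\to f(x_j)$, we obtain $f(x'_j)\ge0$. This completes the induction.

If $\Pi'$ were positive somewhere, the case $j=4$ would give $\Pi\ge0$ everywhere. But $\Pi(\xi,-\xi)<0$ for a nonzero filled $\xi$. Thus $\Pi'\le0$ everywhere, and changing the sign of one argument gives $\Pi'=0$. ∎

### 3.3 The flip

*Proof of Theorem 3.* Suppose that $X\ne Y$. By symmetry, assume $X\ne E$. Lemma 5, together with (2) and (8), shows that
$$z\mapsto Q^{ee'}_{\nu_z}\quad\text{is }X\text{-affine, for all }e,e'\in E.\tag{10}$$
Moreover, $g_{ee'}$ has the same mean under $\mu_z$ and $\nu_z$. By (8) and Proposition 2, we also have the following criterion.

> (†) All the functions $g_{ee'}$, with $e,e'\in E$, are constant on $\operatorname{supp}\nu_z$ if, and only if, $\mu_z$ is supported in $E$.

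Suppose that $E$ has three distinct points $e_1,e_2,e_3$. The map $G=(g_{e_2e_3},g_{e_3e_1},g_{e_1e_2})$ sends $Y$ into the plane of vectors with zero sum. By (†) and the equality of means, $G(Y)$ contains the convex hull of $G(E)$.

*Case 1: $G(E)$ is not contained in a line.* For small $\delta>0$, there are three pairs $y_i,y'_i\in Y$ whose differences $G(y'_i)-G(y_i)$ are
$$\delta(0,1,-1),\qquad\delta(-1,0,1),\qquad\delta(1,-1,0).$$
Let $m$ be the uniform $X$-mixture of the three elements $[y_i,y'_i]^Y_{1/2}$. By (10), each centred coordinate of $G$ takes only the values $\pm\delta/3$ under $\nu_m$. Three such numbers cannot have zero sum.

*Case 2: $G(E)$ is contained in a line.* Then a nonzero zero-mass combination of $e_1,e_2,e_3$ is orthogonal to all dipoles of $E$. None of its coefficients vanishes. After relabelling, it is a multiple of $(1-\lambda)e_1+\lambda e_3-e_2$, with $0<\lambda<1$.

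Put $z=[e_1,e_3]^X_\lambda$. By (†), each $g_{ee'}$ equals $g_{ee'}(e_2)$ on $\operatorname{supp}\nu_z$. If $Y=E$, this forces $z=e_2$, which is false. Hence $Y\ne E$, and Lemma 5 and (10) also hold with $X$ and $Y$ exchanged.

Now put $m=[z,e_2]^Y_{1/2}$. By (†), $\mu_m$ is supported in $E$. By the exchanged form of (10),
$$Q^{ee'}_{\mu_m}=\tfrac12Q^{ee'}_{\mu_z},$$
and this function takes at most two values. Lemma 1 i) shows that $\mu_m$ is supported on at most two points. The exchanged Lemma 5 then gives $m\in Y$. Again $z=e_2$, a contradiction.

Thus $E=\{e,e'\}$. The space $X$ consists of the points $[e,e']^Y_t$, with cost $c(e,e')|t-t'|$. By (†), $g_{ee'}$ takes intermediate values on $Y$, so $Y\ne E$. Therefore $Y$ consists of the points $[e,e']^X_r$.

Use $t$ and $r$ as coordinates. The point $t\in X$ has $\nu_t=(1-t)\delta_0+t\delta_1$. By (10) and the equality of means, the nonincreasing rearrangement of $r$ under $\nu_z$ is $s\mapsto\mu_z((s,1])$. After the reflection $t\mapsto1-t$, this is the flip. ∎

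## 4 Two-point measures

In this section and the next, we assume that $\Phi$ maps the deltas onto the deltas. Composing with a push-forward, we may suppose that it acts on $\Delta_p(X)$ and fixes every delta. We keep the letters $X$ and $Y$ to distinguish the two affine structures.

The functions $C(x,\cdot)$ are now affine in both senses. Hence $B(\mu_z,\mu_{z'})=B(\nu_z,\nu_{z'})$. It follows that $D$ is well defined on $Z$ and is concave in each variable for both structures.

**Theorem 4.** *The measure $\mu_z$ is a two-point measure if, and only if, $\nu_z$ is one.*

### 4.1 A first-order estimate

A $Y$-affine path through a two-point $X$-mixture can, to first order, change only its weights.

**Lemma 6.** *Let $(z_\epsilon)_{|\epsilon|\le1}$ be a $Y$-affine path with $z_0=[a,b]^X_t$, where $a\ne b$ and $0<t<1$. Then*
$$\min_{0\le r\le1}C\big(z_\epsilon,[a,b]^X_r\big)=o(\epsilon).$$

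*Proof.* Rescale the distance so that $\langle b-a,b-a\rangle=1$, and put $\theta(x)=\langle b-a,x-a\rangle$. Write $\mu_\epsilon=\mu_{z_\epsilon}$, and let $S_\epsilon$ be its support. It suffices to prove that
$$\int\min\{c(a,\cdot),c(b,\cdot)\}\,d(\mu_\epsilon+\mu_{-\epsilon})=o(\epsilon)\qquad(\epsilon\downarrow0).$$

By (4), the supremum of $g_{uu'}$ on $\operatorname{supp}\mu_z$ is $Y$-concave in $z$. If $\theta(u)\le\theta(u')$, its value at $z_0$ is $g_{uu'}(b)$. Thus, for $\epsilon,\epsilon'>0$, $v\in S_{\pm\epsilon}$ and $w\in S_{\mp\epsilon'}$,
$$\epsilon'\langle u'-u,b-v\rangle+\epsilon\langle u'-u,b-w\rangle\ge0.\tag{11}$$
Fix $o_\pm\in S_{\pm1}$ and put $\Omega(u,u')=\max_\pm|\langle u'-u,b-o_\pm\rangle|$. Taking $\epsilon'=1$ gives
$$\langle u'-u,b-v\rangle\ge-\epsilon\,\Omega(u,u')\qquad\big(v\in S_{\pm\epsilon},\ \theta(u)\le\theta(u')\big).\tag{12}$$
The function $\Omega$ is continuous, vanishes on the diagonal, and has growth $O(1+d^{p-1})$.

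Suppose first that $\theta$ takes no value in $(0,1)$. If $v\in S_{\pm\epsilon}$ and $\theta(v)\ge1$, then (12) gives $2c(b,v)\le\epsilon\Omega(b,v)$. The integral of $\Omega(b,\cdot)$ over $\{\theta\ge1\}$ with respect to $\mu_{\pm\epsilon}$ tends to zero. The same argument at $a$ finishes this case.

Otherwise, fix $m$ with $\theta_0=\theta(m)\in(0,1)$, and define
$$G(v)=\theta_0(1-\theta(v))+\langle v-m,b-v\rangle=(1-\theta_0)\theta(v)+\langle v-m,a-v\rangle.$$
Since $\langle v-m,b-v\rangle=c(m,b)-c(m,v)-c(b,v)$, the integral $\int G\,d\mu_z$ is $Y$-affine. Also $G(a)=G(b)=0$. Therefore
$$\int G\,d(\mu_\epsilon+\mu_{-\epsilon})=0.\tag{13}$$
With $A_x(v)=\langle v-x,b-v\rangle$, we can write
$$G=2\theta_0\,c(b,\cdot)+\theta_0A_a+A_m.$$

Fix $x\in\{a,m\}$ and put $U=\{\theta\ge\theta_0\}$. Let $t_\pm=\mu_{\pm\epsilon}(U)$ and $I_\pm=\int_UA_x\,d\mu_{\pm\epsilon}$. Then $t_\pm\to t$, and (12) gives $I_\pm\ge-O(\epsilon)$.

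Take $v\in U\cap S_\epsilon$ and $w\in U\cap S_{-\epsilon}$. If $\theta(w)\le\theta(v)$, then (11) and (12) give
$$A_x(v)+A_x(w)=\langle w-x,2b-v-w\rangle+\langle v-w,b-v\rangle\ge-\epsilon\,\Omega(v,w).$$
The opposite ordering gives the same bound. The restrictions of $\mu_{\pm\epsilon}$ to $U$ converge to $t\delta_b$. Integration therefore yields
$$t_-I_++t_+I_-\ge-o(\epsilon).$$
Together with $t_\pm\to t$ and $I_\pm\ge-O(\epsilon)$, this implies $I_++I_-\ge-o(\epsilon)$.

The same reasoning, with $a$ and $b$ exchanged, applies on the complement of $U$. Equation (13) now gives
$$\theta_0\int_Uc(b,\cdot)\,d(\mu_\epsilon+\mu_{-\epsilon})+(1-\theta_0)\int_{X\setminus U}c(a,\cdot)\,d(\mu_\epsilon+\mu_{-\epsilon})\le o(\epsilon).\qquad∎$$

### 4.2 Measures with two atoms in both representations

**Proposition 3.** *Suppose that $\nu_z$ is a two-point measure, and let $a,b$ be distinct points of $\operatorname{supp}\mu_z$. Put $\tau_t=[a,b]^X_t$. Then $\nu_{\tau_t}$ is a two-point measure for every $0<t<1$.*

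*Proof.* Call $t$ *admissible* if $\mu_z$ has a $(g_{ab},t)$-splitting with $a\in\operatorname{supp}\mu^-$ and $b\in\operatorname{supp}\mu^+$. An admissible $t$ exists, since $g_{ab}(a)<0<g_{ab}(b)$.

It suffices to treat admissible $t$. Indeed, we can then replace $z$ by $\tau_t$, for which every parameter in $(0,1)$ is admissible.

Draw $v$ and $v'$ independently from the normalizations of $\mu^-$ and $\mu^+$. Then $z$ is the $X$-mixture of the elements $[v,v']^X_t$. By (2) and (3),
$$D(\tau_t,z)=\mathbb E\,D\big(\tau_t,[v,v']^X_t\big).$$
Let $P$ be the law of the $Y$-representation of $[v,v']^X_t$. By $X$-concavity of $D$, Lemma 2 applies with $\alpha=\nu_z$ and with equality at $\kappa:=\nu_{\tau_t}$. Moreover, $\kappa\in\operatorname{supp}P$.

On $F=\operatorname{supp}\kappa$, let $c^*$ be the shortest-path semi-metric of the complete graph with weights $c$. In Lemma 2 ii), take $h=1/2$ and the largest allowed $\pi$. The resulting optimal coupling has the whole diagonal of $F$ in its support. Its support also contains, in one order or the other, every pair of points of $\operatorname{supp}\kappa^+$. Cyclical monotonicity gives $c^*=c$ on $\operatorname{supp}\kappa^+$. The same holds on $\operatorname{supp}\kappa^-$.

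The measure $\kappa$ is not a delta. Suppose that $F$ has at least three points. Then there are $y_1,y_2,y_3\in F$ whose mutual $c^*$-distances are at least $4r$, for some $r>0$. This is clear if $F$ is finite. If $F$ is infinite, it follows from the preceding paragraph.

Let $\kappa_i$ be the normalized restriction of $\kappa$ to $\{c(y_i,\cdot)<r\}$. For small $\lambda\in\mathbb R^3$ with zero sum, define $z(\lambda)$ by
$$\nu_{z(\lambda)}=\kappa+\sum_i\lambda_i\kappa_i.$$
The functions $\min\{r,(2r-c^*(y_i,\cdot))^+\}$ have increments bounded by $c$. Testing with them gives the first inequality below. Leaving the common mass in place gives the second, for a constant $K$:
$$C\big(z(\lambda),z(\lambda')\big)\ge r\|\lambda-\lambda'\|_\infty,\qquad C\big(z(\lambda),\tau_t\big)\le K\|\lambda\|_\infty.$$

Fix $n$, and consider the $n^2$ vectors $\lambda=\epsilon(i,j,-i-j)$ with $1\le i,j\le n$. By Lemma 6, each $z(\lambda)$ is within cost $o(\epsilon)$ of some $\tau_{t(\lambda)}$. Recall that $C(\tau_s,\tau_{s'})=c(a,b)|s-s'|$ and that $C^{1/p}$ is a metric.

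For small $\epsilon$, the $n^2$ numbers $c(a,b)\,t(\lambda)$ are therefore $r\epsilon/2$-separated. They all lie within $3Kn\epsilon$ of $c(a,b)\,t$. This is impossible when $n$ is large. ∎

### 4.3 The image of an edge

Let $V$ be the space of finitely supported zero-mass measures on $X$, modulo the kernel of $\langle\cdot,\cdot\rangle$. The induced form on $V$ is nondegenerate.

**Lemma 7.** *Let $\tau_t=[a,b]^X_t$, and suppose that $\nu_{\tau_t}$ is a two-point measure for all $0<t<1$. Then we can write $\tau_t=[w_t,w'_t]^Y_{s_t}$ so that $\xi_t=w'_t-w_t$ satisfies*
$$s_t\,\xi_t=kt\,\xi^*,\qquad(1-s_t)\,\xi_t=k^{-1}(1-t)\,\xi^*\qquad\text{in }V,\tag{14}$$
*for some $k>0$ and some nonzero $\xi^*\in V$.*

*Proof.* Label the two atoms continuously in $t$. For any dipole $\xi'=u'-u$, the function $t\mapsto M_{\nu_{\tau_t}}(u,u')$ is nonnegative and concave, by (4). By (5), $\langle\xi_t,\xi'\rangle$ therefore either vanishes identically or has a constant nonzero sign. Using both $\xi'$ and $-\xi'$, we also find that
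$$s_t|\langle\xi_t,\xi'\rangle|\quad\text{and}\quad(1-s_t)|\langle\xi_t,\xi'\rangle|\quad\text{are concave in }t.\tag{15}$$
In particular, $\langle\xi_t,\xi_r\rangle>0$ for all $t,r$.

The sum of the functions in (15) is nonnegative and concave. Hence, for $t,r$ in a compact subinterval of $(0,1)$,
$$|\langle\xi_r-\xi_t,\xi'\rangle|\le K|r-t|\,|\langle\xi_t,\xi'\rangle|,$$
where $K$ does not depend on the dipole $\xi'$. Apply this to $\xi'=\xi_t$, to $\xi'=w_r-w_t$ and to $\xi'=w'_r-w'_t$. For $\zeta=\xi_r-\xi_t$, we obtain
$$\langle\zeta,\xi_t\rangle=O(|r-t|),\qquad\langle\zeta,\zeta\rangle=o(|r-t|),$$
uniformly on the subinterval. Consequently,
$$\frac{\langle\xi_t,\xi_r\rangle^2}{\langle\xi_t,\xi_t\rangle\langle\xi_r,\xi_r\rangle}=1+o(|r-t|).$$

Put $\ell(t)=\log(t/(1-t))$. Use (3) to compute $D(\tau_t,\tau_r)^2/\big(D(\tau_t,\tau_t)D(\tau_r,\tau_r)\big)$ in both representations. The result is
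$$|\ell(s_r)-\ell(s_t)|=|\ell(r)-\ell(t)|+o(|r-t|),$$
locally uniformly. Thus $s_t$ is locally injective, hence monotone. Label the atoms so that it increases. Then $\ell(s_t)-\ell(t)$ has derivative zero. Write its constant value as $\log k^2$.

It follows that
$$\frac{s_t\,\xi_t}{kt}=\frac{k(1-s_t)\,\xi_t}{1-t}.$$
Pair this identity with a dipole $\xi'$, oriented so that $\langle\xi_t,\xi'\rangle\ge0$. By (15), the left side is nonincreasing in $t$ and the right side is nondecreasing. The common value is therefore constant in $V$. ∎

*Proof of Theorem 4.* Suppose that $\nu_z=(1-r)e+re'$ is a two-point measure. Take distinct $a,b\in\operatorname{supp}\mu_z$. Proposition 3 and Lemma 7 apply to $\tau_t=[a,b]^X_t$. Label $e,e'$ so that $\langle\xi^*,e'-e\rangle\ge0$. By (3) and (14),
$$D(\tau_t,z)=\langle\xi^*,e'-e\rangle\min\{kt(1-r),\,k^{-1}(1-t)r\}.$$
This function of $t$ has at most two slopes. By (2), $g_{ab}$ takes at most two values on $\operatorname{supp}\mu_z$. Lemma 1 i) shows that $\mu_z$, which is not a delta, is a two-point measure. The converse is symmetric. ∎

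## 5 The Hilbert factor and the line

Choose an origin $x_0\in X$, and regard $X$ as a subset of $V$ through the injection $x\mapsto x-x_0$. Then $c(x,y)=\frac12\langle x-y,x-y\rangle$.

We use completeness in the following form. If $(x_n)$ is Cauchy in $X$, and $\langle x_n,\xi\rangle\to\langle v,\xi\rangle$ for some $v\in V$ and every dipole $\xi$, then $v\in X$ and $x_n\to v$.

By Theorem 4, Lemma 7 applies to every ordered pair $(a,b)$ of distinct points. It provides a number $k(a,b)$ and a vector $\xi^*$. Reversing the pair replaces them by $1/k(a,b)$ and $-\xi^*$.

**Proposition 4.** *There is a linear bijection $R$ of $V$, preserving the form, such that $\xi^*=R\xi$ for every nonzero dipole $\xi=b-a$. Two dipoles with positive product have the same $k$. The atoms in Lemma 7 are*
$$w_t=a+t(\xi-kR\xi),\qquad w'_t=b-(1-t)(\xi-k^{-1}R\xi),\tag{16}$$
*and these points belong to $X$ for all $0\le t\le1$.*

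*Proof.* Take nonzero dipoles $\xi,\xi'$ with $\langle\xi,\xi'\rangle\ge0$, and compute (3) in the $Y$-representation.

If $\langle\xi^*,\xi'^*\rangle$ were negative, then (14) would give a positive multiple of $tr$ for small $t$. This is incompatible with (3). Hence
$$\langle\xi,\xi'\rangle\min\{t(1-r),(1-t)r\}=\langle\xi^*,\xi'^*\rangle\min\Big\{\frac k{k'}t(1-r),\frac{k'}k(1-t)r\Big\}.$$
Comparing the slopes at $t=0$ and $t=1$ shows that the two products are equal, and that $k=k'$ if they are positive.

By Theorem 4, every dipole is a multiple of some $\xi^*$, so these vectors span $V$. As the form is nondegenerate, $\xi\mapsto\xi^*$ extends to the required linear bijection.

Finally, each $c(x,\cdot)$ has the same integral in both representations. Thus $a+t\xi=w_t+s_t\xi_t$ in $V$, and (14) gives (16). The endpoints $t=0,1$ follow from completeness. ∎

In a triangle, each side has nonzero product with at least one other side. Hence $|\log k|$ is the same on all three sides, and so it is constant over all pairs. We distinguish two cases.

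### 5.1 The weights change

Suppose that $|\log k|\ne0$. Call $(a,b)$ *positive* if $k(a,b)>1$. Each pair of distinct points has exactly one positive orientation. By Proposition 4, positive dipoles have nonnegative products with each other.

At least one of the two paths in (16) is nonconstant. Thus $X$ contains a straight interval $\{o+r\zeta:r\in J\}$, with $\langle\zeta,\zeta\rangle=1$. Take $J$ maximal, hence closed. Orient $\zeta$ so that increasing pairs are positive.

Let $x\in X$, and suppose that $r^*=\langle x-o,\zeta\rangle$ is interior to $J$. The pair $(o+r\zeta,x)$ is positive for $r<r^*$, and its reverse is positive for $r>r^*$. By continuity, $x-o-r^*\zeta$ is orthogonal to every positive dipole. Therefore
$$x=o+r^*\zeta.\tag{17}$$

Take a positive pair $(a,b)$ on the interval, with $a$ interior, and apply (17) to $w_t$ for small $t$. This shows that $R\zeta$ is parallel to $\zeta$. Hence $R\zeta=\pm\zeta$.

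If $R\zeta=-\zeta$, the paths (16) extend any positive pair of the interval beyond both of its ends.

If $R\zeta=\zeta$, the first path extends any such pair to the left. To extend a positive pair $(w,w')$ of the interval to the right, use Theorem 4 to write it as $(w_t,w'_t)$ for some $(a,b)$ and $0<t<1$. By (14), $b-a$ is a positive multiple of $\zeta$, so $k(a,b)>1$. The second path in (16) then continues beyond $w'$.

In both cases, $J=\mathbb R$. By (17), $X$ is this line, with a quadratic cost. This is case ii) of Theorem 1.

### 5.2 The weights are preserved

Suppose that $k=1$ for all pairs, and put $N=I-R$. By (16) at $t=0$, the map $\rho_a(x)=a+R(x-a)$ sends $X$ into itself for every $a\in X$.

By Theorem 4, formula (16) can be inverted for every two-point measure. The inverse is the same formula with $R^{-1}$ in place of $R$. Thus $\rho_a$ is a bijection of $X$.

Let $\Gamma=\{v\in V:X+v=X\}$. This additive group is invariant under $R$ and $R^{-1}$. It contains $N(b-a)$, because $\rho_b\rho_a^{-1}$ is the translation by that vector.

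For a dipole $\xi$ and $0\le t\le1$, the vector $tN\xi=w_t-a$ is again a dipole. Hence $tN^2\xi\in\Gamma$. If $H$ is the largest linear subspace of $\Gamma$, we conclude that
$$N^2V\subset H,\qquad RH=H.$$

Every element of $H$ is a dipole, so $|h|^2=\frac12\langle h,h\rangle$ defines an inner-product norm on $H$. This norm is complete. Indeed, a Cauchy sequence $(h_n)$ in $H$ converges in $X$ to a point $h$. Completeness of $X$ gives $x+th\in X$ for all $x\in X$ and $t\in\mathbb R$. Thus $h\in H$.

If $\xi$ is a dipole, so is $\xi+h$ for each $h\in H$. Nonnegativity of $\langle\xi+h,\xi+h\rangle$ gives
$$\langle\xi,h\rangle^2\le\langle\xi,\xi\rangle\langle h,h\rangle.$$
By the Riesz theorem, $V=H\oplus H^\perp$. With $X'=X\cap H^\perp$, we have $X=H+X'$, and the cost is the sum of the two costs. Hence $H$ is a factor of $X$.

The space $H^\perp$ is invariant under $R$ and is spanned by the dipoles of $X'$. For such a dipole $\xi$, the vector $N^2\xi$ lies in $H\cap H^\perp=\{0\}$. Therefore
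$$\langle N\xi,N\xi\rangle=-\langle R^{-1}N^2\xi,\xi\rangle=0.$$
Since $N\xi$ is a dipole, it vanishes. Thus $R$ is the identity on $H^\perp$.

By (16), $\Phi$ agrees with $\Psi_{R|_H}$ on deltas and on two-point measures. By (2), the isometry $\Psi_{R|_H}^{-1}\Phi$ preserves the law of every $g_{ab}$. By Lemma 1 ii), it fixes all finitely supported measures, and by density it is the identity. This is case i), and Theorem 1 is proved. ∎

Corollary 1 follows, since $\Psi_{-I}$ fixes the deltas and is not the identity when $H\ne\{0\}$.

## 6 Beyond simplices

We now prove Theorem 2. Let $p=1$, and write $d$ also for $W_1$.

If $X$ is a nondegenerate interval, the quantile map is a non-affine isometry of $\Delta_1(X)$ onto a convex subset of $L^1(0,1)$. Compare the example of monotone functions in Basso and Miesch (2019).

Assume that $X$ is not an interval, and let $\Theta$ be an isometry of $\Delta_1(X)$ onto a convex set. Put
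$$\mu\oplus_t\nu=\Theta^{-1}\big((1-t)\Theta\mu+t\Theta\nu\big).$$
For each $\tau$, the function $t\mapsto d(\tau,\mu\oplus_t\nu)$ is convex. The use of such inequalities to locate a midpoint goes back to Gähler and Murphy (1981).

Let $I(a,b)=\{x:d(a,x)+d(x,b)=d(a,b)\}$. A triple is *collinear* if one of its points lies in the set $I$ of the other two. A pair of distinct points $\{a,b\}$ is *good* if $a\oplus_tb=(1-t)a+tb$ for all $t$.

### 6.1 Good pairs

**Lemma 8.** *Let $\mu$ be finitely supported and let $h,k\ge0$. Suppose that $\mu_-=\mu-h(b-a)$ and $\mu_+=\mu+k(b-a)$ are probabilities. If*
$$d(\mu_-,\rho)\le h\,d(a,b),\qquad d(\rho,\mu_+)\le k\,d(a,b),$$
*then $\rho-\mu$ is carried by $I(a,b)$ and annihilates $d(a,\cdot)$.*

*Proof.* The two inequalities show that $\rho-\mu$ annihilates every 1-Lipschitz function $f$ with $f(b)-f(a)=d(a,b)$.

For $x\notin I(a,b)$, choose $r$ with $d(a,b)-d(x,b)<r<d(a,x)$. For small $\delta>0$, both
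$$f=\min\{d(a,\cdot),\,r+d(x,\cdot)\}\qquad\text{and}\qquad\max\{f,\,r+\delta-d(x,\cdot)\}$$
are such functions. Their difference is $(\delta-2d(x,\cdot))^+$. Dividing by $\delta$ and letting $\delta\to0$ gives $\rho(\{x\})=\mu(\{x\})$.

Thus $\rho-\mu\ge0$ outside $I(a,b)$. It also annihilates $d(a,\cdot)+d(b,\cdot)-d(a,b)$, so it vanishes there. ∎

In particular, $a\oplus_tb$ is carried by $I(a,b)$. So a pair with $I(a,b)=\{a,b\}$ is good.

**Lemma 9.** *If $a,b,y$ are not collinear, then $\{a,b\}$ is good.*

*Proof.* Fix $\epsilon\in(0,1)$ and put $\mu_r=(1-\epsilon)((1-r)a+rb)+\epsilon y$. For fixed $t\in(0,1)$, obtain $\tau$ from $\mu_t$ by moving the mass at $y$ equally to $a$ and $b$. Define
$$f=\min\{d(a,\cdot)-d(a,y),\ d(b,\cdot)-d(b,y)\}.$$
For $r$ near $t$, moving only the mass at $y$ is optimal, and $d(\mu_r,\tau)=\int f\,d(\mu_r-\tau)$.

Let $\rho=\mu_{t-h}\oplus_{1/2}\mu_{t+h}$, with $h$ small. Convexity gives $d(\rho,\tau)\le d(\mu_t,\tau)$. Hence $\int f\,d(\rho-\mu_t)\le0$.

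By Lemma 8, $\rho-\mu_t$ is carried by $I(a,b)$ and annihilates every affine function of $d(a,\cdot)$. It is nonnegative off $\{a,b\}$. On $I(a,b)$, the function $f$ is a tent function of $d(a,\cdot)$, strictly above its chord except at $a$ and $b$. Therefore $\rho=\mu_t$.

The continuous path $t\mapsto\Theta\mu_t$ thus satisfies the midpoint identity at each interior point for all small $h$. So it is affine. Let $\epsilon\to0$. ∎

**Lemma 10.** *If one side of a triple of distinct points is good, all three sides are good.*

*Proof.* By Lemma 9, we may assume that the triple is $a,x,b$ with $x\in I(a,b)$. Put $\alpha=d(a,x)$ and $\beta=d(x,b)$.

Suppose first that $\{a,b\}$ is good. The measure $a\oplus_tx$ is carried by $I(a,x)$ and is at distance $t\beta$ from $(1-t)a+tb$. Every point of $I(a,x)$ other than $x$ is farther than $\beta$ from $b$. Hence $a\oplus_tx=(1-t)a+tx$. The pair $\{x,b\}$ is treated in the same way.

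It remains to show that if $\{x,b\}$ is good, then so is $\{a,b\}$. Put
$$\rho_t=a\oplus_tb,\qquad\sigma_r=(1-r)x+rb,\qquad u=\Theta a-\Theta x,\qquad v=\Theta b-\Theta x.$$
The vector $u_\epsilon=\Theta((1-\epsilon)a+\epsilon b)-\Theta\sigma_\epsilon$ satisfies $\|u_\epsilon+\epsilon v\|=\|u_\epsilon\|+\epsilon\|v\|$. Such an equality extends to all positive combinations. Letting $\epsilon\to0$ gives $\|u+v\|=\alpha+\beta$. We also have $\|u-v\|=\alpha+\beta$. Consequently,
$$d(\rho_t,\sigma_r)=(1-t)\alpha+|t-r|\beta.$$
By (2), the function $g_{xb}$ equals $\beta$ with $\rho_t$-probability $t$, and equals $-\beta$ otherwise. Every $y\in\operatorname{supp}\rho_t\subset I(a,b)$ therefore satisfies
$$y\in I(a,x)\qquad\text{or}\qquad b\in I(x,y).\tag{18}$$
The second alternative has mass $t$.

Call a support point $y\ne b$ satisfying the second alternative *far*. If no $\rho_t$ has a far point, then $\rho_t(\{b\})=t$. The equality $d(a,\rho_t)=t\,d(a,b)$ then gives the conclusion.

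Suppose that $y$ is far. If $a\notin I(x,y)$, the triple $a,x,y$ is not collinear, so $\{a,x\}$ is good. Then (18), with $a$ and $b$ exchanged, gives $y\in I(x,b)$, which is false. Hence $a\in I(x,y)$, and
$$d(a,y)=\beta,\qquad d(b,y)=\alpha,\qquad d(x,y)=\alpha+\beta.$$

Next, $I(a,x)=\{a,x\}$. Otherwise, take $x'\in I(a,x)$ with $\delta=d(a,x')\in(0,\alpha)$. The triangle $x',b,y$ has sides $\alpha+\beta-\delta$, $\beta+\delta$ and $\alpha$, so it is not collinear. Thus $\{x',b\}$ is good. But $y$ satisfies neither alternative of (18) for $x'$.

It follows that every $\rho_t$ has some mass $\gamma(t)$ on far points and mass $t-\gamma(t)$ at $b$. From $d(a,\rho_t)=t(\alpha+\beta)$, it has mass $\gamma(t)$ at $x$ and mass $1-t-\gamma(t)$ at $a$. For $|r-t|\le\gamma(t)$, formula (2) gives
$$d\big(\rho_t,(1-r)a+rb\big)=2\min\{\alpha,\beta\}\,\gamma(t)+|\alpha-\beta|\,|r-t|.$$
Taking $r=t$ shows that $\gamma$ is continuous. If $\gamma(t_0)>0$, fix $r\in(t_0,t_0+\gamma(t_0))$. Convexity of the left side shows that $\gamma$ is convex near $t_0$. Since $\gamma(0)=\gamma(1)=0$, we get $\gamma=0$. Hence there are no far points. ∎

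### 6.2 Affinity

*Proof of Theorem 2.* We may assume that $X$ has at least two points.

There is a good pair. Otherwise, all triples would be collinear and every pair would have an intermediate point. By Menger (1928), a metric space with at least five points, all of whose triples are collinear, embeds isometrically in $\mathbb R$. Completeness would then make $X$ an interval. By Lemma 10, all pairs are therefore good.

For finitely supported $\mu$, put $T\mu=\Theta^{-1}\big(\sum_x\mu(\{x\})\,\Theta x\big)$. We show by induction on the number of atoms that $T\mu=\mu$. This is known for at most two atoms.

Suppose that $\mu$ has at least three atoms, and let $a,b$ be two of them. Form $\mu_-$ by moving the mass of $b$ to $a$, and form $\mu_+$ by the opposite move. Both are fixed by $T$. Lemma 8 shows that $T\mu-\mu$ is carried by $I(a,b)$.

If $T\mu\ne\mu$, this signed measure has negative mass at an atom $a$ of $\mu$. Choose two further atoms $b,e$. Then $a\in I(b,e)$, so
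$$I(a,b)\cap I(a,e)\cap I(b,e)=\{a\}.$$
A nonzero measure of total mass zero cannot be carried by one point. Thus $T\mu=\mu$, and $\Theta$ is affine by density. ∎

## 7 Conclusion

For complete separable metric spaces and $1\le p<\infty$, the Kantorovich distance determines the sample space. It also determines the mixtures, unless the sample space is an interval of Example 3 or has a nonzero Hilbert factor. For $p=1$, outside the intervals of the line, the mixture structure is the only one that realizes the simplex isometrically as a convex subset of a normed space. This holds although the geodesics of that distance are in general not unique.

Surjectivity is what supplies the second affine structure in our proofs. Isometric embeddings that are not onto, and the case $p=\infty$, are not treated here.
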